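# James–Stein Dynamic Shrinkage and the Exact Minimax Regret of Feature-Based Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition*:** A retailer stocks a product whose demand is linear in many features. The coefficients and the noise distribution are unknown, and lost sales are not observed. We ask how strongly the learned coefficients should be shrunk in each period, and whether any other policy can beat the best shrinkage. ***Academic/practical relevance*:** Ding, Huh, and Rong proposed dynamic shrinkage by analogy with the James–Stein estimator and supported it numerically. Regret bounds that hold only up to constant factors cannot identify the best amount of shrinkage. ***Methodology*:** We compute a James–Stein factor from the stochastic gradients themselves, control the resulting feedback loop with Hardy's inequality, and prove a matching van Trees bound. ***Results*:** Over an ellipsoid of coefficient vectors, the minimax regret is an explicit multiple of a Gaussian channel capacity, up to a factor $1+o(1)$ and a start-up term. A one-pass algorithm attains this value without knowing the horizon, the ellipsoid, or the noise distribution. It does so exactly with stockout indicators, and to any prescribed accuracy with sales data. ***Managerial implications*:** Inventory carry-over does not change the leading constant, but the feedback does. With normal noise, a 75% service level, and many equally important features, censoring adds 6% to the minimax regret. Using only stockout indicators adds a further 74%.

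**Keywords:** Censored Demand, James–Stein Shrinkage, Minimax Regret, Inventory

## 1 Introduction

A decision-maker (DM) who adds features to a stocking rule pays for them before benefiting from them, because every new coefficient starts out poorly estimated. Ding et al. (2024) observed this for their feature-based adaptive inventory (FAI) algorithm, a stochastic gradient method. Their remedy, dynamic shrinkage (DS), multiplies the non-intercept components of the gradient in period $t$ by $1-e^{-\lambda t}$. They motivate it by the estimator of James and Stein (1961), and it performs well in their experiments. However, their regret bound for DS is weaker than their bound for FAI.

Is there a James–Stein theorem behind dynamic shrinkage? That is, can a shrinkage factor computed from the data make a gradient method as good as any policy, including the constant?

We show that it can. Let $b$ and $h$ be the unit lost-sales and holding costs. Let $f$ be the noise density at the critical fractile, and let $I$ be the Fisher information in one period's feedback at the optimal inventory level. Over the ellipsoid $\sum_j w_j^2/\lambda_j\le1$, the leading term of the $T$-period minimax regret is

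$$
\frac{(b+h)f}{I}\,\mathcal C_T,\qquad 
\mathcal C_T=\max\Big\{\frac12\sum_j\log(1+TIv_j):\ v_j\ge0,\ \sum_j \frac{v_j}{\lambda_j}\le1\Big\}. \tag{1}
$$

### 1.1 Literature Review

Three research streams are relevant.

**Learning inventory policies:** Huh and Rusmevichientong (2009) analyzed gradient methods under censoring and treated carry-over by a queueing argument. Besbes and Muharremoglu (2013) showed that censoring leaves the order of regret unchanged for continuous demand without features. Ban and Rudin (2019) studied features offline. More recently, Shen et al. (2025) obtained order-optimal regret for online quantile regression in growing dimension, and Wen et al. (2025) found near-optimal rates for feature-dependent noise. Pineci and Xu (2026) proved polylogarithmic regret with carry-over for strongly convex losses. These results do not determine leading constants. The exact analysis of Kumar and Mouchtaki (2026) concerns offline censored data without features.

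**Sharp estimation:** Pinsker (1980) found the exact asymptotic minimax risk on ellipsoids. Blockwise shrinkage attains it adaptively (Efromovich and Pinsker, 1984; Cavalier and Tsybakov, 2001), and we borrow slowly growing blocks and the monotone oracle from this work. The closest offline result is Efromovich (1996), where Fisher information enters the sharp constant for general regression models. In those models the data do not depend on the estimates, and the loss is incurred once. Our lower bound adapts the van Trees method (Gill and Levit, 1995; Belitser and Levit, 1995). The link between cumulative logarithmic loss and channel capacity is classical (Haussler and Opper, 1997).

**Efficient stochastic approximation:** For a scalar parameter, Venter (1967) estimated the unknown slope by perturbing the iterates, Fabian (1973) learned the efficient score, and Lai and Robbins (1979) found the exact logarithmic cumulative cost. Kipnis and Duchi (2022) studied efficiency under one-bit measurements. We use the first two ideas, together with dual averaging (Xiao, 2010) and the gradual activation of features (Zhang and Simon, 2022).

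### 1.2 Main Results and Contributions

First, we propose the Stein dynamic shrinkage (SDS) algorithm. For each coefficient vector, it matches the ideal monotone shrinkage factors of an oracle who knows that vector (Theorem 2). The leading constant is the same for perishable and nonperishable inventory.

Second, we prove that no policy improves on (1), even if it knows the noise distribution and overstocks deliberately to learn (Theorem 7). To our knowledge, this is the first exact minimax constant for online feature-based inventory control. On Sobolev ellipsoids it is strictly smaller than the constant obtained by summing Pinsker's risk over periods.

Third, on the technical side, the data being shrunk are generated by earlier shrunken decisions. They are therefore biased, dependent, and non-Gaussian. We replace Stein's identity by a pathwise inequality and show that the bias fed back through the decisions is of lower order.

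### 1.3 Organization of the Paper

Section 2 gives the model and Section 3 the algorithm. Section 4 bounds its regret, and Section 5 determines the minimax regret. Section 6 evaluates examples and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Problem Formulation

**Random Demand:** In period $t$ the DM sees $x_t\in\mathbb R^N$, whose first component is 1. Demand is
$$D_t=y^\circ+w\cdot x_t+\delta_t,$$
where $y^\circ$ is a known base level and $w$ is unknown. The noise has unknown distribution function $\Phi$ and density $\phi$. Let $\tau=b/(b+h)$. We absorb the critical fractile into the intercept, so that $\Phi(0)=\tau$, and we write $f=\phi(0)$.

**Assumptions:** The DM knows constants $B>0$ and $0<\theta\le1\le L$ for which the following hold.

(a) The vector $w$ lies in $\Omega=\{z:\|z\|\le B\}$. The sequences $(x_t)$ and $(\delta_t)$ are i.i.d. and independent of each other.

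(b) For every $v$, $E(v\cdot x_t)^2=\|v\|^2$ and $E(v\cdot x_t)^4\le L\|v\|^4$.

(c) The density is absolutely continuous, $f\ge\theta$, $\int\phi'^2/\phi\le L$, and $\phi'$ has total variation at most $L$.

(d) In the nonperishable case, $D_t\ge0$ almost surely.

Assumption (b) says that the features have been whitened. It covers independent standardized features with bounded fourth moments. It is stronger than the setting of Ding et al., who allow arbitrary bounded feature sequences. Assumption (c) covers normal, logistic, Laplace, and lognormal noise. It implies that $\|\phi\|_\infty$, $\|\phi'\|_\infty$, and $\|\phi'\|_1$ are at most $L$.

**System Dynamics.** After seeing $x_t$, the DM chooses a level $y_t$ and pays $h(y_t-D_t)^++b(D_t-y_t)^+$. In the perishable case $y_t$ is unrestricted. In the nonperishable case $y_t\ge u_t$, where $u_1=0$ and $u_{t+1}=(y_t-D_t)^+$.

We treat three kinds of feedback together. A function $\psi$ is *observable* if $\psi(D_t-y_t)$ can be computed from the feedback.

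| Feedback | Observable $\psi$ | Information $I$ |
|---|---|---|
| Stockout indicator | constant on $(-\infty,0)$ and on $[0,\infty)$ | $f^2/(\tau(1-\tau))$ |
| Sales $\min\{D_t,y_t\}$ | constant on $[0,\infty)$ | $\int_{-\infty}^0\phi'^2/\phi+f^2/(1-\tau)$ |
| Demand $D_t$ | arbitrary | $\int\phi'^2/\phi$ |

For bounded observable $\psi$, define the response $\mathcal D(\psi)=\int\psi\phi'$ and the second moment $\mathcal V(\psi)=\int\psi^2\phi$. Fix a clipping level $\Lambda\ge2/\theta$ and set
$$\sigma^2=\inf\{\mathcal V(\psi):\ \psi\text{ observable},\ \mathcal D(\psi)=1,\ \|\psi\|_\infty\le\Lambda/2\}.$$

Let $\psi^*$ be the projection of $\phi'/\phi$ onto the observable functions in $L^2(\phi)$. Then $\mathcal D(\psi)=\int\psi\psi^*\phi$ and $I=\int(\psi^*)^2\phi$. The Cauchy–Schwarz inequality and truncation of $\psi^*$ give
$$\sigma^2\ge1/I,\qquad \sigma^2\to1/I\quad\text{as }\Lambda\to\infty. \tag{2}$$
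Equality holds once $\|\psi^*/I\|_\infty\le\Lambda/2$. In particular, it always holds for stockout feedback, where $\psi^*/I=g/f$ with $g(v)=\mathbf 1\{v<0\}-\tau$.

**Clairvoyant Optimal Policy and Objectives.** The clairvoyant level is $y_t^*=y^\circ+w\cdot x_t$ in both inventory cases (Ding et al., Proposition 1). We use cumulative regret,
$$R_T(w)=E\sum_{t=1}^T\ell(y_t-y_t^*),\qquad \ell(e)=(b+h)\int_0^e(\Phi(v)-\tau)\,dv.$$
The function $\ell$ is convex and $0\le\ell(e)\le(b+h)Le^2$. For every $\epsilon>0$,
$$\frac{f-L\epsilon}{2}\min\{e^2,\epsilon^2\}\le\frac{\ell(e)}{b+h}\le\frac f2e^2+L|e|^3. \tag{3}$$

## 3 Stein Dynamic Shrinkage Algorithm

Let $z_t$ be the current estimate of $w$, and $\hat y_t$ the desired level. The gradient used by FAI is $(b+h)g(D_t-\hat y_t)x_t$. Dividing it by the curvature $(b+h)f$ gives a vector $H_t$ whose mean is close to $z_t-w$. Thus $z_t-H_t$ is a noisy observation of $w$. This connects shrinking a gradient to shrinking an estimate.

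**Proposition 1.** *Consider one coordinate of the recursion $z_{t+1}=z_t-(\beta_t/t)H_t$, with $z_1=0$ and $\beta_t\in(0,1]$. It gives equal weights to all past observations $z_s-H_s$ in every period if and only if $\beta_t=t/(t+t_0)$ for some $t_0\ge0$. In that case*
$$z_{t+1}=\beta_t\cdot\frac1t\sum_{s\le t}(z_s-H_s).$$

**Proof.** Write $z_{t+1}=(1-\beta_t/t)z_t+(\beta_t/t)(z_t-H_t)$. Consecutive weights agree exactly when $t/\beta_t=(t-1)/\beta_{t-1}+1$. The common weight is then $\beta_t/t$. □

SDS keeps this running average and replaces $\beta_t$ by a James–Stein factor. It needs two further ingredients.

**Blocks.** Split $\{1,\dots,N\}$ into consecutive blocks of sizes $n_k=\lfloor e^{\sqrt{k-1}}\rfloor$, with the last block possibly shorter. The first block is the intercept. A superscript $(k)$ denotes restriction to block $k$. The active set $A_t$ is the union of the blocks whose largest index is at most $t/K$. Let $P_t$ set the coordinates outside $A_t$ to zero.

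**Calibration.** Epoch $i\ge0$ consists of the periods $2^i\le t<2^{i+1}$. In these periods the order is perturbed by $\kappa_t\chi_t$, where $\kappa_t=(i+1)2^{-i/2}$ and the $\chi_t$ are independent fair signs. At the end of the epoch, form
$$\hat{\mathcal D}(\psi)=2^{-i}\sum_t\frac{\chi_t}{\kappa_t}\psi(D_t-\hat y_t),\qquad \hat{\mathcal V}(\psi)=2^{-i}\sum_t\psi(D_t-\hat y_t)^2,$$
with sums over that epoch. Let $\mathcal S_i$ be the set of observable right-continuous step functions that are bounded by $\Lambda$ and jump only at the points $l/\sqrt{i+1}$, for integers $|l|\le i$. Throughout the next epoch:

- $f_t$ is the point of $[\theta,L]$ nearest to $\hat{\mathcal D}(g)$.
- $\psi_t$ minimizes $\hat{\mathcal V}$ over $\mathcal S_i$ subject to $\hat{\mathcal D}(\psi)=1$. If this is infeasible, $\psi_t=g/f_t$.

**Algorithm 1: Stein Dynamic Shrinkage Algorithm.**

*Initialization.* Set $z_1=0$, $f_1=\theta$, and $\psi_1=g/\theta$.

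*Main Step.* In each period $t\ge1$:

1. Set $\hat y_t=y^\circ+z_t\cdot x_t+\kappa_t\chi_t$. Implement $y_t=\hat y_t$ in the perishable case and $y_t=\max\{\hat y_t,u_t\}$ otherwise.
2. Let $H_t^0=g(D_t-\hat y_t)P_tx_t/f_t$. Let $H_t$ equal $\psi_t(D_t-\hat y_t)P_tx_t$, except that its first coordinate is that of $H^0_t$.
3. Update
$$Z_t=\frac1t\sum_{s\le t}(z_s-H_s),\qquad Z_t^0=\frac1t\sum_{s\le t}(z_s-H_s^0),\qquad V_t^{(k)}=\frac1{t^2}\sum_{s\le t}\|H_s^{(k)}\|^2.$$
4. Compute $\mathrm{JS}_t(Z_t)$, where a zero block is mapped to zero and otherwise
$$\mathrm{JS}_t(Z)^{(k)}=\Big(1-\frac{V_t^{(k)}}{\|Z^{(k)}\|^2}\Big)^+Z^{(k)}.$$
5. Project the result onto the ball of radius $\alpha$ around $Z_t^0$, and then onto $\Omega$. This is $z_{t+1}$.

Step 5 is a safeguard for periods in which the estimate is far from $w$. The constants $\alpha$ and $K$ are fixed in Section 4.1 and depend only on $b,h,B,L,\theta,\Lambda$. Each period takes $O(N)$ operations, and each epoch requires one quadratic program with $O(\log t)$ variables.

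Since $y_t\ge\hat y_t$, sales determine $\min\{D_t,\hat y_t\}$. The desired levels are therefore the same in both inventory cases.

## 4 Regret of the SDS Algorithm

Suppose an oracle knows $w$ and shrinks an unbiased estimate whose coordinates have variance $\sigma^2/t$. Its best risk with monotone factors is
$$\rho_t(w)=\min_{1\ge\beta_1\ge\dots\ge\beta_N\ge0}\ \sum_j\Big[(1-\beta_j)^2w_j^2+\beta_j^2\frac{\sigma^2}t\Big].$$
Define also the start-up term $S_T(w)=\sum_j\min\{j,T\}w_j^2$.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$, independent of $N$, $T$, and $w$, such that SDS has the following properties.*

*a. The perishable inventory case: For every $T\ge2$ and $w\in\Omega$,*
$$R_T(w)\le(1+\epsilon)\frac{(b+h)f}{2}\sum_{t=1}^T\rho_t(w)+C_\epsilon\big(S_T(w)+\log^4T\big).$$

*b. The nonperishable inventory case: The same bound holds.*

The algorithm does not depend on $\epsilon$ or $T$.

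**Notation.** Write
$$\mathcal O=\sum_{t\le T}\rho_t(w),\qquad Q=S_T(w)+\log^4T.$$
A quantity is *negligible* if, for every $\epsilon>0$, it is at most $\epsilon\mathcal O+C_\epsilon Q$. No constant depends on $N$, $T$, or $w$. The constants $c_0,C_0,C_1$ depend only on $b,h,B,L,\theta,\Lambda$. Other constants may also depend on $\phi$.

For a random sequence $(X_t)$, put $\bar X_t=t^{-1}\sum_{s\le t}X_s$. For scalar sequences, put $\|X\|_p=(E\sum_{t\le T}|X_t|^p)^{1/p}$. Hardy's inequality gives $\|\bar X\|_p\le2\|X\|_p$ for $p\ge2$.

Let $E_t$ denote expectation given everything before period $t$. Set
$$e_t=\hat y_t-y_t^*,\quad r_t=\|z_t-w\|\le2B,\quad q_t=\|w-P_tw\|,\quad m_t=E_tH_t,\quad \zeta_t=m_t-H_t.$$
Define $m_t^0$ and $\zeta_t^0$ in the same way from $H_t^0$. By induction, $z_t$ is supported on $A_t$. The largest index in a block is at most a constant times the smallest, so
$$\sum_{t\le T}q_t^2\le CK\,S_T(w),\qquad \sum_{t\le T}\kappa_t^2\le C\log^3T. \tag{4}$$

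### 4.1 Perishable Inventory Case

The first lemma says that the bias of an observation is of second order, and that its variance is nearly $\sigma^2$.

**Lemma 3.** *There are random variables $\gamma_t\in[0,1]$, with $\sum_{t\ge1}P(\gamma_t>\epsilon)\le C_\epsilon$ for every $\epsilon>0$, such that the following hold with $\eta_t=r_t+\bar r_t+\gamma_t$:*
$$\max\{\|z_t-m_t-w\|,\ \|z_t-m_t^0-w\|\}\le d_t:=q_t+C_1(\kappa_t+\eta_tr_t),$$
$$E_tH_{t,j}^2\le\sigma^2\big(1+C(\eta_t+\kappa_t)\big)\qquad(j\ge2).$$

The next two lemmas show that the algorithm spends few periods far from $w$.

**Lemma 4.** *There is $c_0\in(0,1]$ with the following property. Let $\epsilon\in(0,1]$, and let $A$ be a fixed set of at most $c_0\epsilon^2t$ coordinates. The restriction of $\bar\zeta_t$ to $A$ has norm above $\epsilon$ with probability at most $C\epsilon^{-4}/t$. The same holds for $\bar\zeta_t^0$.*

**Lemma 5.** *There is $C_0$ such that, for $\alpha\in(0,1]$ and $K=1/(c_0\alpha^2)$,*
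$$E\,\#\{t\le T:r_t>C_0\sqrt\alpha\}\le C_\alpha Q.$$

We now fix $\alpha=\min\{1,(48C_0C_1)^{-2}\}$ and $K=1/(c_0\alpha^2)$.

The last lemma takes the place of Stein's identity. It concerns the error that shrinkage would make if there were no bias,
$$o_t=\min\{2B,\ \|\mathrm{JS}_t(w+\bar\zeta_t)-w\|\}.$$

**Lemma 6.** *There are random variables $\omega_t\ge0$, with $\|\omega\|_2^2\le C\log^4T$, such that every $\beta\in[0,1]^N$ that is constant on blocks satisfies*
$$o_t\le\|\beta\circ(w+\bar\zeta_t)-w\|+\omega_t,$$
*where $\circ$ is the componentwise product.*

**Proof of Theorem 2(a).**

*Step 1: The feedback inequality.* By Lemma 3, $Z_t$ is within $\bar d_t$ of $w+\bar\zeta_t$, and $Z_t^0$ is within $\bar d_t$ of $w+\bar\zeta_t^0$. The map $\mathrm{JS}_t$ is 2-Lipschitz, since on each block its radial derivative is at most 2 and its tangential derivative is at most 1. Projection onto a closed convex set increases the distance to $w$ by at most the distance from $w$ to that set. Hence
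$$r_{t+1}\le o_t+3\bar d_t+2B\,\mathbf 1\{\|\bar\zeta_t^0\|>\alpha\}.$$
Hardy's inequality and Lemma 4 give
$$\|r\|_p\le\|o\|_p+6\|d\|_p+CQ^{1/p}\qquad(p=2,4). \tag{5}$$

*Step 2: The error without bias.* Take the minimizer in $\rho_t(w)$ and raise each $\beta_j$ to the first value in its block. The squared bias does not increase. The new value on block $k$ is at most every old value on block $k-1$, and $n_k/n_{k-1}\to1$. So $\sum_j\beta_j^2$ becomes at most $(1+\epsilon)\sum_j\beta_j^2+C_\epsilon$.

Let $\vartheta_t=E(\eta_t+\kappa_t)\le C$. The $\zeta_t$ are martingale differences. Lemma 3 therefore gives $E\bar\zeta_{t,j}^2\le\sigma^2(1+C\bar\vartheta_t)/t$ for $j\ge2$, while $E\bar\zeta_{t,1}^2\le C/t$. By Lemma 6,
$$\|o\|_2\le\Big((1+\epsilon)\sum_{t\le T}(1+C\bar\vartheta_t)\rho_t(w)\Big)^{1/2}+C_\epsilon Q^{1/2}. \tag{6}$$
In particular, $\|o\|_2^2\le C(\mathcal O+Q)$.

Next apply Lemma 6 with $\beta$ equal to the indicator of the blocks whose largest index is at most $c_0\epsilon^2t$. Lemma 4 controls the noise on these blocks. As in (4), the squared norm of $w$ outside them sums over $t\le T$ to at most $C_\epsilon S_T(w)$. Markov's inequality then gives $\sum_{t\le T}P(o_t>3\epsilon)\le C_\epsilon Q$. Therefore
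$$\|o\|_4^4\le9\epsilon^2\|o\|_2^2+C_\epsilon Q,$$
and $\|o\|_4^4$ is negligible.

*Step 3: Fourth powers.* Let $\alpha'=C_0\sqrt\alpha$. By Lemmas 3 and 5, both $r_t$ and $\gamma_t$ are at most $\alpha'$ outside a set of periods of expected size at most $CQ$. Outside that set, $\eta_tr_t\le\alpha'(2r_t+\bar r_t)$. All terms in $d_t$ are bounded, so (4) and Hardy's inequality give
$$\|d\|_4\le4C_1\alpha'\|r\|_4+CQ^{1/4}.$$
Since $24C_1\alpha'\le1/2$, inequality (5) yields $\|r\|_4\le2\|o\|_4+CQ^{1/4}$. Thus $\|r\|_4^4$ is negligible.

*Step 4: Squares.* Fix a small $\epsilon>0$. The running average of $E\gamma_t+\kappa_t$ is at most $\epsilon/2$ for $t\ge C_\epsilon$. By the inequalities of Markov, Jensen, and Hardy,
$$\#\{t\le T:\bar\vartheta_t>\epsilon\}\le C_\epsilon(1+\|r\|_4^4).$$
For fixed $\epsilon$ this is negligible. Since $\rho_t(w)\le B^2$, inequality (6) improves to
$$\|o\|_2^2\le(1+C\epsilon)\mathcal O+C_\epsilon Q.$$
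The Cauchy–Schwarz and Hardy inequalities also give
$$\|d\|_2\le C\|r\|_4^2+C\epsilon\|r\|_2+C_\epsilon Q^{1/2}.$$
Substitute both bounds into (5). As $\epsilon$ is arbitrary, $\|r\|_2^2$ is at most $\mathcal O$ plus a negligible quantity. It follows that $\|r\|_3^3\le\|r\|_2\|r\|_4^2$ is negligible too.

Finally, Assumption (b) gives $E_te_t^2=r_t^2+\kappa_t^2$ and $E_t|e_t|^3\le C(r_t^3+\kappa_t^3)$. Thus $\|e\|_3^3$ is negligible, and (3) completes the proof. □

### 4.2 Nonperishable Inventory Case

We use a waiting-time comparison in the spirit of Huh and Rusmevichientong (2009). Measuring excess stock from the clairvoyant level shows that its cost is cubic in the errors.

**Proof of Theorem 2(b).** Let $\underline\delta\le0$ be the essential infimum of the noise. By independence and Assumption (d), it is finite and $y_t^*\ge-\underline\delta$. Put $Y_t=\delta_t-\underline\delta\ge0$. The dynamics give
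$$y_{t+1}-y_{t+1}^*=\max\{e_{t+1},\ -y_{t+1}^*,\ (y_t-y_t^*)-\delta_t-y_{t+1}^*\}.$$
Since $\delta_t+y^*_{t+1}\ge Y_t$, induction yields
$$e_t\le y_t-y_t^*\le\max\{e_t,W_t\},\qquad W_t=\max_{s<t}(e_s-Y_s-\dots-Y_{t-1})^+,$$
with $W_1=0$. By convexity, $\ell(y_t-y_t^*)\le\ell(e_t)+CW_t^2$. Moreover,
$$\sum_{t\le T}W_t^2\le\sum_{s\le T}e_s^2\,\#\{k\ge1:Y_s+\dots+Y_{s+k-1}<e_s\}.$$

The variables $Y_s,Y_{s+1},\dots$ are independent of $e_s$ and have density at most $L$. Given $e_s=e\in(0,1/L]$, the expected count is at most $\sum_{k\ge1}(Le)^k/k!\le2Le$. For $e>1/L$, each $Y_t$ stochastically dominates a uniform variable on $[0,1/L]$, so Wald's identity bounds the expected count by $2Le+1\le3Le$.

Carry-over therefore adds at most $C\|e\|_3^3$ to the regret, which is negligible. □

## 5 Exact Minimax Regret

Let $\mathcal E=\{w:\sum_jw_j^2/\lambda_j\le1\}$, where $B^2\ge\lambda_1\ge\dots\ge\lambda_N>0$. Put
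$$S=\sup_{w\in\mathcal E}S_T(w)=\max_j\min\{j,T\}\lambda_j.$$
Let $R_T^*$ be the infimum of $\sup_{w\in\mathcal E}R_T(w)$ over all randomized policies. These policies may know $T$, $\mathcal E$, $\phi$, and the feature distribution.

**Theorem 7.** *Consider perishable inventory with any of the three kinds of feedback. For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $N$, $\mathcal E$, and $T\ge2$,*
$$\Big|R_T^*-\frac{(b+h)f}{I}\,\mathcal C_T\Big|\le\epsilon\,\mathcal C_T+C_\epsilon(S+\log^4T).$$
*For each fixed $\Lambda$, SDS satisfies, for all $\mathcal E$ and $T\ge2$ simultaneously,*
$$\sup_{w\in\mathcal E}R_T(w)\le(1+\epsilon)(b+h)f\sigma^2\,\mathcal C_T+C_{\epsilon,\Lambda}(S+\log^4T). \tag{7}$$
*Both statements also hold for nonperishable inventory with sales or demand feedback, provided Assumption (d) holds throughout $\mathcal E$.*

We omit the minimax statement for stockout feedback with carry-over, because on-hand inventory then reveals sales.

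The maximizer in (1) is the water-filling solution $v_j=(\nu\lambda_j-1/(TI))^+$, with $\nu$ chosen so that $\sum_jv_j/\lambda_j=1$. Both $v_j$ and $v_j/\lambda_j$ are nonincreasing. Hence $v_j/\lambda_j\le1/j$ and $\sum_jv_j\le B^2$.

### 5.1 Upper Bound

In $\rho_t(w)$, use
$$\beta_{t,j}=\frac{tIv_j}{1+tIv_j}.$$
For $v_j>0$, this is the schedule of Proposition 1 with the feature-specific delay $t_0=1/(Iv_j)$.

Let $s_j=TIv_j$, so that $1+s_j=\max\{1,TI\nu\lambda_j\}$. Comparison with integrals gives
$$\sum_{t\le T}(1-\beta_{t,j})^2\le\frac T{1+s_j}\le\frac1{I\nu\lambda_j},\qquad
\sum_{t\le T}\frac{\beta_{t,j}^2}{It}\le\frac1I\Big[\log(1+s_j)-\frac{s_j}{1+s_j}\Big]+v_j.$$
The second bound uses that the summand is unimodal in $t$ and at most $v_j$.

For $w\in\mathcal E$, the total squared bias is at most $1/(I\nu)$. It is cancelled by the negative terms, because
$$\sum_j\frac{s_j}{1+s_j}=\sum_j\frac{v_j}{\nu\lambda_j}=\frac1\nu.$$
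Since $\sigma^2I\ge1$, we obtain $\sum_{t\le T}\rho_t(w)\le\sigma^2(2\mathcal C_T+IB^2)$. Theorem 2 now gives (7). By (2), taking $\Lambda$ large gives the upper bound on $R_T^*$.

### 5.2 Lower Bound

Two points prevent a direct use of the van Trees inequality. The cost is quadratic only locally, and a policy can buy extra information by ordering far from $y_t^*$. We clip the error and charge the extra information to the regret.

*Step 1: A prior with small total variance.* Fix $\epsilon\in(0,1/4)$. Let $\xi\in(0,1)$ be sufficiently small in terms of $\epsilon$ and the model constants.

If more than $T$ indices have $\lambda_j>\xi$, then $S\ge\xi T$. Since $\mathcal C_T\le TLB^2/2$, the lower bound is trivial in that case. Otherwise, at most $(S+1)/\xi$ indices satisfy $\lambda_j>\xi$ or $j\le1/\xi$. Set $\tilde v_j=(1-2\epsilon)\xi v_j$ for these indices and $\tilde v_j=(1-2\epsilon)v_j$ for the rest. Let $v_j'=(1-\epsilon)\tilde v_j$. Then $\tilde v_j\le\xi\lambda_j$ and $\sum_jv_j'\le\xi(B^2+1)$. Also,
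$$\frac12\sum_j\log(1+TIv_j')\ge(1-3\epsilon)\mathcal C_T-\frac{S+1}\xi\log\frac1\xi. \tag{8}$$
Here we used $\log(1+cx)\ge c\log(1+x)$ and $\log(1+cx)\ge\log(1+x)+\log c$ for $c\in(0,1]$.

Fix $w_j=0$ whenever $v_j=0$. Sums below run over the other coordinates.

**Lemma 8.** *For sufficiently small $\xi$, there is a Lipschitz prior density $p$, supported in $\mathcal E$, with $E(\partial_j\log p)^2\le1/v_j'$ for every $j$.*

*Step 2: The information a policy can collect.* Draw $w$ from $p$ and fix a policy. In this subsection, let
$$e_t=y_t-y_t^*,\qquad a_t=E\min\{e_t^2,\epsilon^2\},\qquad A=\sum_{t\le T}a_t.$$
By Assumption (b) and the Cauchy–Schwarz inequality,
$$E\big[x_{t,j}^2\mathbf 1\{|e_t|\ge\epsilon\}\big]\le\sqrt{La_t}/\epsilon\le\epsilon+La_t/\epsilon^3. \tag{9}$$

Let $\Gamma_{t,j}$ be the derivative in $w_j$ of the log joint density of $w$ and the history before period $t$. The policy's own choices contribute no factor that depends on $w$. Thus $\Gamma_{t,j}$ is the prior score plus a sum of martingale differences, one for each period $s<t$.

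The term for period $s$ has second moment $E[I(e_s)x_{s,j}^2]$. Here $I(e)$ is the location Fisher information of the feedback when the level exceeds the optimal one by $e$. It is at most $L$, is continuous at zero, and satisfies $I(0)=I$. Put $I_\epsilon=\sup_{|e|\le\epsilon}I(e)+L\epsilon$ and $A'=L^2A/\epsilon^3$. By (9),
$$E\Gamma_{t,j}^2\le1/v_j'+(t-1)I_\epsilon+A'. \tag{10}$$

*Step 3: A van Trees inequality for the clipped error.* Let $\tilde e_t$ be $e_t$ clipped to $[-\epsilon,\epsilon]$. For fixed observations, the joint density is Lipschitz and compactly supported in $w$. Integration by parts in $w_j$ gives
$$E[\tilde e_tx_{t,j}\Gamma_{t,j}]=E\big[x_{t,j}^2\mathbf 1\{|e_t|<\epsilon\}\big].$$
If $a_t\le\epsilon^4/L$, the right side is at least $1-\epsilon$ by (9).

Given $w$ and the past, the coordinates of $x_t$ are orthonormal and $\Gamma_{t,j}$ is fixed. Apply Bessel's inequality conditionally, followed by the Cauchy–Schwarz inequality and (10):
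$$a_t\ge\sum_jE\big(E[\tilde e_tx_{t,j}\mid w,\text{past}]\big)^2\ge\sum_j\frac{(1-\epsilon)^2}{1/v_j'+(t-1)I_\epsilon+A'}. \tag{11}$$
If $a_t>\epsilon^4/L$, then $a_t$ still exceeds the last expression, because $\sum_jv_j'\le\epsilon^4/L$ for small $\xi$.

*Step 4: Summation.* Sum (11) over $t$, compare with an integral, and use $\log(1+A'v_j')\le A'v_j'$. This gives
$$A\ge\frac{(1-\epsilon)^2}{I_\epsilon}\Big[\sum_j\log(1+TIv_j')-A'\sum_jv_j'\Big].$$
For small $\xi$, the subtracted term contributes at most $\epsilon A$. By (8),
$$(1+\epsilon)A\ge\frac{2(1-\epsilon)^2(1-3\epsilon)}{I_\epsilon}\,\mathcal C_T-C_\epsilon(S+1).$$
By (3), the Bayes regret is at least $(b+h)(f-L\epsilon)A/2$. Since $I_\epsilon\to I$ as $\epsilon\to0$, this proves the lower bound. Carry-over only restricts the available policies, so the bound also holds in the nonperishable case. □

## 6 Examples

### 6.1 Two Classes of Coefficients

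**Equally important features.** Let $\mathcal E$ be a ball of radius $a\le B$, so that $v_j=a^2/N$. If $N=o(T)$, then $S=Na^2=o(\mathcal C_T)$. If also $\mathcal C_T/\log^4T\to\infty$, Theorem 7 gives
$$R_T^*\sim\frac{(b+h)f}{2I}\,N\log\Big(1+\frac{TIa^2}{N}\Big).$$
The radius may depend on $T$. In particular, the formula covers weak features with $a^2$ of order $N/T$, for which shrinkage matters throughout the horizon.

**Features of decreasing importance.** Let $\lambda_j=a^2j^{-2s}$ for fixed $a\in(0,B]$ and $s>0$, and let $N\ge T$. Water-filling gives $1+TIv_j=\max\{1,(n/j)^{2s}\}$ for a cutoff $n$. The budget constraint gives $n^{2s+1}\sim(2s+1)TIa^2/(2s)$, and $\mathcal C_T\sim sn$. Also $S=a^2\max\{1,T^{1-2s}\}=o(n)$. Hence
$$R_T^*\sim\frac{(b+h)f}{I}\,s\Big(\frac{(2s+1)TIa^2}{2s}\Big)^{1/(2s+1)}.$$

For comparison, Pinsker's minimax squared error at noise variance $1/(It)$ is asymptotically
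$$\big((2s+1)a^2\big)^{1/(2s+1)}\Big(\frac{s}{(s+1)It}\Big)^{2s/(2s+1)}.$$
Summing over $t$ and multiplying by $(b+h)f/2$ overstates the minimax regret. The true value is smaller by the factor $(2s+2)^{2s/(2s+1)}/(2s+1)<1$, which is about 0.84 for $s=1$. The reason is that one coefficient vector cannot be least favorable in every period.

### 6.2 The Price of Censoring

On a ball of fixed radius with $\log^4T\le N=o(T)$, the leading term of the minimax regret is proportional to $1/I$. The table gives the limiting regret relative to uncensored demand. It uses $b=3$ and $h=1$, the costs in the experiments of Ding et al.

| Noise | Sales | Stockout indicators |
|---|---|---|
| Normal | 1.06 | 1.86 |
| Logistic | $64/63$ | $16/9$ |
| Asymmetric Laplace | 1 | 1 |

For features of decreasing importance, raise each entry to the power $2s/(2s+1)$.

The last row refers to $\phi(v)=fe^{fv/\tau}$ for $v<0$ and $\phi(v)=fe^{-fv/(1-\tau)}$ for $v\ge0$. For this law the three informations coincide, and the coefficient of $\mathcal C_T$ is $bh/((b+h)f)$. SDS attains that coefficient from stockout indicators for every admissible law. Thus even uncensored demand cannot give a better guarantee that depends on the noise only through $f$.

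## 7 Conclusion

The analogy between dynamic shrinkage and the James–Stein estimator can be made exact. The benchmark schedule is $t/(t+t_0)$, with feature-specific delays given by water-filling. A James–Stein factor computed from the gradients matches it without knowing those delays, and no policy has a smaller minimax constant.

The result has limits. It assumes i.i.d. whitened features, and the lower bound excludes densities with jumps. The start-up and $\log^4T$ terms prevent a sharp conclusion when $N$ is fixed, or on a ball when $N$ is proportional to $T$. We have not optimized the safeguard constants or tested the algorithm numerically. Extending the exact formula to temporally correlated features is a natural next step.

## Appendix

Here the unsubscripted constants $c,C$ depend only on $b,h,B,L,\theta,\Lambda$. In particular, they do not depend on $\alpha$ or $K$.

The functions $\psi_t$ and $g/f_t$ are bounded. Assumption (b) therefore gives, for every vector $v$ and coordinate set $A$,
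$$\|m_t\|\le C,\qquad E_t(v\cdot\zeta_t)^2\le C\|v\|^2,\qquad E_t\Big(\sum_{j\in A}\zeta_{t,j}^2\Big)^2\le C|A|^2. \tag{12}$$
The same bounds hold for $m_t^0$ and $\zeta_t^0$.

**Proof of Lemma 3.** For bounded $\psi$, let $G_\psi(e)=E\psi(\delta_t-e)=\int\psi(v)\phi(v+e)\,dv$. Assumption (c) gives
$$|G_\psi'(e)|\le L\|\psi\|_\infty,\qquad |G_\psi'(e)-\mathcal D(\psi)|\le L\|\psi\|_\infty|e|. \tag{13}$$

Consider a period $s$ of epoch $i$, and put $e=(z_s-w)\cdot x_s$. Given the past and $x_s$, the summand in $\hat{\mathcal D}(\psi)$ has mean
$$\frac{G_\psi(e+\kappa_s)-G_\psi(e-\kappa_s)}{2\kappa_s}.$$
By (13), its mean given the past is within $C(r_s+\kappa_s)$ of $\mathcal D(\psi)$, uniformly over $\mathcal S_i$. The same is true of the summand in $\hat{\mathcal V}(\psi)$ and $\mathcal V(\psi)$.

The martingale parts of these two estimates are linear in the cell values of $\psi$ and $\psi^2$, respectively. There are at most $2i+2$ cells, so the suprema are attained among at most $2^{2i+2}$ vertices. By Azuma's inequality, the larger of the two absolute suprema, denoted $\Delta_i$, satisfies
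$$P(\Delta_i>\epsilon)\le C4^i\exp(-c\epsilon^2i^2). \tag{14}$$

Approximate near-minimizers in the definition of $\sigma^2$ by cell averages, extended constantly to the two unbounded cells. This gives deterministic functions $\psi^{[i]}\in\mathcal S_i$, bounded by $\Lambda/2$, with
$$\iota_i:=|\mathcal D(\psi^{[i]})-1|+|\mathcal V(\psi^{[i]})-\sigma^2|\to0.$$
For $t$ in epoch $i+1$, set $\gamma_t=\min\{1,\Delta_i+\iota_i+\kappa_{2^i}\}$, and set $\gamma_1=1$. By (14), $\sum_tP(\gamma_t>\epsilon)\le C_\epsilon$.

The average of $r_s$ over epoch $i$ is at most $4\bar r_t$. Suppose $\bar r_t+\gamma_t$ is below a small constant. Then both estimates are accurate to $C(\bar r_t+\gamma_t)$ on $\mathcal S_i$. In particular, $\hat{\mathcal D}(\psi^{[i]})\ge1/2$, so $\psi^{[i]}/\hat{\mathcal D}(\psi^{[i]})$ is feasible in the calibration problem. Comparing $\psi_t$ with it gives
$$|f_t-f|+|\mathcal D(\psi_t)-1|+(\mathcal V(\psi_t)-\sigma^2)^+\le C(\bar r_t+\gamma_t). \tag{15}$$
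If $\bar r_t+\gamma_t$ is not small, (15) holds because its left side is bounded.

By (13) and (15), both $\psi=\psi_t$ and $\psi=g/f_t$ satisfy
$$|G_\psi(e)-G_\psi(0)-e|\le C\big((\bar r_t+\gamma_t)|e|+e^2\big).$$
At $e=e_t$, this remainder has conditional $L^2$ norm at most $C(\kappa_t+\eta_tr_t)$.

The constant $G_\psi(0)$ contributes nothing to $m_t$ or $m_t^0$. Indeed, $Ex_{t,j}=0$ for $j\ge2$, and the first coordinate uses $g$, for which $G_g(0)=0$. Also $E_t[e_tx_t]=z_t-w$. By Bessel's inequality, $m_t$ and $m_t^0$ are therefore within $C(\kappa_t+\eta_tr_t)$ of $P_t(z_t-w)=z_t-P_tw$. This proves the first claim.

For $j\ge2$, (13) gives
$$E_tH_{t,j}^2\le E_t[G_{\psi_t^2}(e_t)x_{t,j}^2]\le\mathcal V(\psi_t)+C(r_t+\kappa_t).$$
The second claim follows from (15) and $\sigma^2\ge1/L$. □

**Proof of Lemma 4.** Restrict all vectors to $A$, and let $n=|A|\le t$. Put $M_t=\sum_{s\le t}\zeta_s$. By (12), $\|M_t\|^2$ is the sum of a compensator bounded by $Ctn$ and a martingale of variance at most $C(t^2n+tn^2)\le Ct^3$. For small $c_0$, the compensator is at most $\epsilon^2t^2/2$. Chebyshev's inequality completes the proof. □

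**Proof of Lemma 5.** Assumption (c) gives $|\Phi(e)-\tau|\ge(\theta/2)\min\{|e|,\theta/L\}$. By Assumption (b) and the Paley–Zygmund inequality, $|v\cdot x_t|\ge\|v\|/2$ with probability at least $c$. Hence
$$E[(\Phi(v\cdot x_t)-\tau)\,v\cdot x_t]\ge c\|v\|^2\qquad(\|v\|\le2B). \tag{16}$$

Let $p_t=Z_t^0-\bar\zeta_t^0$ and $p_0=0$. Then $\|p_t\|\le C$ and
$$p_t=p_{t-1}+\frac{z_t-m_t^0-p_{t-1}}t.$$
With $P_\Omega$ denoting projection onto $\Omega$, use the potential
$$\Psi(p)=\tfrac12\|p-w\|^2-\tfrac12\|p-P_\Omega p\|^2=\tfrac12\|P_\Omega p-w\|^2+(P_\Omega p-w)\cdot(p-P_\Omega p).$$
Both terms on the right are nonnegative. The gradient of $\Psi$ is $P_\Omega p-w$, which is 1-Lipschitz.

Call $t\ge2$ *good* if $\|\bar\zeta_{t-1}^0\|\le\alpha$ and $q_t+\kappa_t+1/t\le\alpha$. Call all other periods *bad*. By (4) and Lemma 4, the expected number of bad periods up to $T$ is at most $C_\alpha Q$.

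In a good period, let $z'=P_\Omega p_{t-1}$. Step 5 of the algorithm gives $\|z_t-z'\|\le2\alpha$. Since $m_t^0=P_tE_t[(\Phi(e_t)-\tau)x_t]/f_t$, inequality (16) yields
$$(z'-w)\cdot m_t^0\ge c\|z'-w\|^2-C\alpha.$$
Consequently, for some $c\in(0,1)$,
$$(z'-w)\cdot(z_t-m_t^0-p_{t-1})\le-c\Psi(p_{t-1})+C\alpha.$$
Using boundedness in bad periods, we obtain for all $t$
$$\Psi(p_t)\le(1-c/t)\Psi(p_{t-1})+\frac Ct\big(\alpha+\mathbf 1\{t\text{ bad}\}\big).$$

With these $c$ and $C$, let $X_t=(\Psi(p_t)-C\alpha/c)^+$. This sequence is bounded and satisfies $X_t\le(1-c/t)X_{t-1}+(C/t)\mathbf 1\{t\text{ bad}\}$. Let $k=\lceil3/c\rceil$. For $t\ge6$ we have $t(1-c/t)^k\le te^{-3/t}\le t-2$, so
$$tX_t^k\le(t-2)X_{t-1}^k+C\,\mathbf 1\{t\text{ bad}\}.$$
Summing gives $\sum_{t<T}X_t^k\le C(1+\#\{t\le T:t\text{ bad}\})$.

Thus all but $C_\alpha Q$ periods, in expectation, are good and have $X_{t-1}\le\alpha$. In each such period,
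$$r_t\le\sqrt{2\Psi(p_{t-1})}+2\alpha\le C_0\sqrt\alpha.\qquad\square$$

**Proof of Lemma 6.** On an inactive block, $\bar\zeta_t$ and $V_t^{(k)}$ vanish, so the block contributes nothing to $o_t$. Fix $t$ and an active block, and restrict all vectors to that block. Write $\zeta=\bar\zeta_t$, $y=w+\zeta$, and $V=V_t^{(k)}$. Let $U>0$ be any upper bound on $|\|\zeta\|^2-V|$.

Suppose $y\ne0$, since otherwise all factors give the same vector. The factor in $[0,1]$ that minimizes $\|\beta y-w\|$ is $1-\zeta\cdot y/\|y\|^2$, clipped to $[0,1]$. The James–Stein factor is $1-V/\|y\|^2$, clipped in the same way. Put
$$F=2|w\cdot\zeta|+2U,\qquad J=\|w\|^2+V+U.$$
The squared distance between the two shrunken vectors is at most $\min\{\|y\|^2,F^2/\|y\|^2\}$. Moreover, $\|y\|^2\ge J-F$.

If $\|y\|^2\ge J/2$, the minimum is at most $2F^2/J$. Otherwise $F>J/2$, and $\|y\|^2<J/2\le2F^2/J$. In either case, the squared distance is at most
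$$16\frac{(w\cdot\zeta)^2}{\|w\|^2}+16\frac{U^2}{V+U}, \tag{17}$$
where the first term is zero if $w=0$. By (12), that term has mean at most $C/t$.

For the second term, let $M_s=\sum_{l\le s}\zeta_l$. Expanding the squares gives
$$\|M_s\|^2-\sum_{l\le s}\|H_l\|^2=2\sum_{l\le s}(M_{l-1}+m_l)\cdot\zeta_l-\sum_{l\le s}\|m_l\|^2.$$
Let $U^*$ be $t$ plus the largest absolute value of this expression over $s\le t$. Let $M^*=t+\max_{s\le t}\|M_s\|^2$. Take $U=U^*/t^2$. Then $M^*\le t^2(V+U)$, so
$$\frac{U^2}{V+U}\le\frac{(U^*)^2}{t^2M^*}.$$

In the expansion, the first sum on the right is a martingale and the second is at most $Ct$. Stop the martingale when $\|M_s\|^2$ first exceeds $a$. Doob's inequality and (12) give
$$E[(U^*)^2\mathbf 1\{M^*\le a\}]\le Cta\qquad(a\ge t).$$
Without stopping, they give $E(U^*)^2\le Ct^3$, because the block has at most $t$ coordinates. Split the range of $M^*$ into dyadic intervals between $t$ and $t^2$, and the part above $t^2$. This yields $E[(U^*)^2/M^*]\le Ct\log(2t)$.

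Hence (17) has mean at most $C\log(2t)/t$. Let $\omega_t^2$ be the sum of (17) over the at most $C\log^2(2t)$ active blocks. The triangle inequality gives the stated bound on $o_t$, and summing over $t$ gives $\|\omega\|_2^2\le C\log^4T$. □

**Proof of Lemma 8.** Let $p_0$ be the centered Gaussian density with independent coordinates of variances $\tilde v_j$. Under $p_0$, the variable $F(w)=\sum_jw_j^2/\lambda_j$ has mean at most $1-2\epsilon$ and variance $2\sum_j(\tilde v_j/\lambda_j)^2\le2\xi$. Define
$$p(w)=\frac1Z\,p_0(w)\min\Big\{1,\frac{(1-F(w))^+}{\epsilon}\Big\}^2,$$
where $Z$ is the normalizing constant. This density is Lipschitz and supported in $\mathcal E$. Chebyshev's inequality gives $Z\ge1-2\xi/\epsilon^2$. By the triangle inequality,
$$\big(E(\partial_j\log p)^2\big)^{1/2}=2\|\partial_j\sqrt p\|_{L^2}\le Z^{-1/2}\Big(\tilde v_j^{-1/2}+\frac{4\tilde v_j^{1/2}}{\epsilon\lambda_j}\Big)\le\frac{1+4\xi/\epsilon}{\sqrt{Z\tilde v_j}}.$$
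For small $\xi$, the square of the right side is at most $1/((1-\epsilon)\tilde v_j)=1/v_j'$. □
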